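# Tight Conditional Hardness for Gaussian Process Optimization via Chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how closely a polynomial-time policy can approach the Bayes-optimal policy when maximizing a centered Gaussian process on $N$ listed points with $T$ queries. If the noise level is at most the smallest canonical distance, querying a greedy cover earns a fraction of order $\sqrt{\log T/\log N}$ of the optimal expected value. We show that this worst-case guarantee is essentially the best possible. Under the randomized Gap Exponential Time Hypothesis, no polynomial-time policy improves it by an unbounded factor. Under the randomized Exponential Time Hypothesis, none improves it by more than a power of $\log\log N$. The same limits apply to algorithms that only estimate the optimal value. They hold for the squared exponential kernel in high dimension, for any fixed rational noise level in $[0,1]$, and for budgets with $\log T=(\log N)^{\beta+o(1)}$, for each $\beta\in[0,1)$. The proof uses a chaining inequality which bounds the value of every sequential policy.

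## 1 Introduction

A Gaussian process (GP) prior turns the optimization of an unknown function into a decision problem with a well-defined optimal policy. That policy is expensive to compute, and practical algorithms replace it with simple rules such as GP-UCB [18]. For smooth kernels in fixed dimension, the regret of these rules is now understood rather precisely [19, 23].

For arbitrary input spaces, Contal, Malherbe and Vayatis [6] proposed to calibrate exploration by chaining, using covers computed greedily from the canonical distance. Refinements based on generic chaining appear in [7, 22]. There is a strong precedent for this approach. Talagrand's majorizing measure theorem describes the expected maximum of every centered GP up to a universal constant [20], and its chaining functional can be approximated in polynomial time [4]. It is natural to hope for a tractable geometric quantity which similarly describes *the value that $T$ queries can find*, and for a tractable policy which attains it.

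The closest general guarantee is due to Wüthrich, Schölkopf and Krause [21]. Without noise, simple policies find a fraction of order $\sqrt{\log T/\log N}$ of the expected maximum. For independent values no policy does better. This leaves open how much better an efficient policy can do when the optimal policy finds far more.

Earlier hardness results do not answer this question. Maximizing the information gain is NP-hard [14], but admits a constant-factor approximation [18]. The lower bounds for active search [12] and for general bandit classes [5] concern non-Gaussian models.

We make two contributions. The first is an unconditional chaining bound on the value of all policies. The second, which is our main result, shows under standard complexity hypotheses that the fraction $\sqrt{\log T/\log N}$ is optimal for polynomial-time policies, *even when they are compared with the best policy instead of the maximum*. Under the same hypotheses, the value of $T$ queries has no efficiently computable analogue of the majorizing measure theorem. To our knowledge this is the first tight inapproximability result for optimization under a GP prior.

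Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Problem statement

**Sequential optimization.** Let $\mathcal X$ be a set of $N$ points and $f\sim\mathcal{GP}(0,k)$, with $k(x,x)\le1$. A possibly randomized policy chooses $x_1,\dots,x_T$ sequentially and observes $y_t=f(x_t)+\zeta_t$, where the $\zeta_t$ are independent $\mathcal N(0,\eta^2)$ variables. It then recommends a point $\hat x\in\mathcal X$. Its *value* is $\mathbb Ef(\hat x)$, and we set
$$V_T=\sup_{\text{policies}}\mathbb Ef(\hat x).$$
With $f^\star=\max_x f(x)$, we have $0\le V_T\le\mathbb Ef^\star\le\sqrt{2\log N}$. The simple and cumulative regrets are
$$S_T=\min_{t\le T}\big(f^\star-f(x_t)\big),\qquad R_T=\sum_{t\le T}\big(f^\star-f(x_t)\big).$$

**Greedy cover.** The canonical pseudo-distance is $d(x,x')=\big(\mathbb E(f(x)-f(x'))^2\big)^{1/2}$. Consider the policy which always queries a point farthest from its previous queries, as in [10], and recommends the query with the largest observation. The following baseline is a version of the guarantee in [21].

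**Proposition 1.** *Let $2\le T\le N$, and suppose that $\eta\le d(x,x')$ for all $x\ne x'$. For a universal constant $c>0$, the greedy cover has value at least*
$$c\sqrt{\frac{\log T}{\log N}}\;\mathbb Ef^\star\;\ge\;c\sqrt{\frac{\log T}{\log N}}\;V_T .$$

**Capture numbers.** Write $k(x,x')=\langle\varphi(x),\varphi(x')\rangle$ in a Euclidean space. We define
$$B_T(\varepsilon)=\max_{P}\ \big|\{x\in\mathcal X:\ \|P\varphi(x)\|>\varepsilon\}\big|,$$
where $P$ ranges over the orthogonal projections of rank at most $T$. This bounds the number of points whose variance can be reduced by more than $\varepsilon^2$ with $T$ queries.

**Complexity assumptions.** All algorithms may be randomized, with bounded error. We use the randomized forms of two hypotheses on 3-CNF formulas with $m$ clauses.

- *ETH* [11]. For some $c>0$, satisfiability cannot be decided in time $2^{cm}$.
- *Gap-ETH* [9, 16]. For some $c,\delta>0$, no algorithm running in time $2^{cm}$ distinguishes satisfiable formulas from those in which every assignment violates at least $\delta m$ clauses.

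We also use the quasi-linear PCP theorem [2, 8]. It provides $\delta>0$, an integer $b\ge1$, and a polynomial-time map from 3-CNF formulas with $m$ clauses to 3-CNF formulas with at most $m(\log m)^b/3$ clauses, for large $m$. Satisfiable formulas remain satisfiable. In the image of an unsatisfiable formula, every assignment violates at least a fraction $\delta$ of the clauses. We fix this $b$ and write
$$\Lambda=(\log\log N)^{b+3},\qquad T^+=\lfloor T^{1+1/\Lambda}\rfloor .$$

Running times are measured in the length of the input, which lists all $N$ points. A polynomial-time policy can therefore compute the posterior, sample from it, and maximize an acquisition function by exhaustive search. It accesses each observation through its binary digits.

## 3 Main results

**A chaining bound for all policies.** Classical chaining decomposes $f(x)$ along finer and finer covers. We decompose the posterior mean at $x$ according to how much of the variance at $x$ has been explained.

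**Theorem 1.** *For any finite $\mathcal X$, any kernel with $k(x,x)\le1$, any $\eta\ge0$, and any scales $1=\varepsilon_0>\varepsilon_1>\dots>\varepsilon_s=0$,*
$$V_T\le\sum_{i=1}^s\varepsilon_{i-1}\sqrt{2\log\big(1+B_T(\varepsilon_i)\big)} .$$

For independent standard values we have $B_T(\varepsilon)\le T/\varepsilon^2$. Dyadic scales then give the correct order $\sqrt{\log T}$, whereas covering numbers give $\sqrt{\log N}$.

**Hardness for the squared exponential kernel.** In the rest of this section, $k(x,x')=e^{-\frac12\|x-x'\|^2}$. For $\beta\in[0,1)$, a *$\beta$-instance* consists of a budget $T$ and a set $\mathcal X$ of $N$ rational unit vectors in $\mathbb R^D$ such that
$$\langle x,x'\rangle\le\tfrac14\ \text{ for }x\ne x',\qquad D\le T^{3/2},\qquad \Lambda^3\le\frac{\log T}{(\log N)^\beta}\le\Lambda^5 .$$
The canonical distances between distinct points then lie in $[1,\sqrt2]$, so Proposition 1 applies whenever $\eta\le1$ and $N$ is large. Also, $T^+/T$ grows faster than every power of $\log N$.

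**Theorem 2.** *Fix $\beta\in[0,1)$ and a rational $\eta\in[0,1]$. Either assume ETH and let $\rho_N=1/\Lambda$, or assume Gap-ETH and let $\rho_N$ be any positive sequence tending to zero. Then no polynomial-time algorithm distinguishes between the following two kinds of $\beta$-instances with $N$ large:*

*(a) some policy with $T$ queries fixed in advance, at noise level $\eta$, has value at least $\rho_N\sqrt{\log N}$;*

*(b) every policy with $T^+$ adaptive noise-free queries has value at most $4\sqrt{\log T}$.*

For $\beta=0$ and under ETH, the value in case (a) is within a power of $\log\log N$ of the expected maximum. In case (b) it is itself at most a power of $\log\log N$.

**Corollary 1 (optimality of the greedy cover).** *Fix $\beta$ and $\eta$ as in Theorem 2. Either assume ETH and let $g_N=8\Lambda$, or assume Gap-ETH and let $g_N\to\infty$ arbitrarily slowly. Put $\alpha=g_N\sqrt{\log T/\log N}$. Neither of the following is possible in polynomial time on all $\beta$-instances with $N$ large:*

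1. *running a policy with at most $T^+$ queries and value at least $\alpha V_T$;*
2. *computing a number in $[\alpha V_T,\,V_{T^+}]$.*

**Corollary 2 (regrets).** *Assume ETH and fix $\beta$ and $\eta$ as in Theorem 2. For every polynomial-time policy, there are $\beta$-instances with $N$ arbitrarily large on which $\mathbb ER_{2T}$ exceeds its optimal value by at least $T\sqrt{\log N}/(2\Lambda)$. There are also such instances on which $\mathbb ES_{2T}$ exceeds its optimal value by at least $\sqrt{\log N}/(2\Lambda)$.*

A policy which always queries the same point has $\mathbb ER_{2T}\le2T\sqrt{2\log N}$. In worst-case excess regret, efficient policies thus improve on this trivial bound by at most a power of $\log\log N$.

**Idea of the reduction.** We start from a graph on $n$ vertices and sample many tuples of $q$ vertices, keeping those which contain no edge. Each tuple becomes a unit vector whose coordinates are indexed by short subtuples. A large independent set places exponentially many of these vectors in one subspace of dimension $T/2$, which can be learned with $T$ queries. The main work is the converse: without a large independent set, *no* subspace of dimension $T^+$ captures many vectors, even faintly. Theorem 1 then rules out all adaptive policies.

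Sampling tuples comes from randomized graph products [3]. The gain of order $q^2/n$ in the exponent is the principle of birthday repetition [1], which was used for densest subgraphs in [15] and for learning-theoretic dimensions in [17]. Our counting lemma uses short fingerprints, in the spirit of the container method [13].

## 4 Discussion

**Scope.** Theorem 2 is a worst-case statement in high dimension, and is compatible with the rates known for a fixed kernel in fixed dimension. It concerns the value found and the additive excess regret. It does not give a large ratio between regrets. The extra budget it tolerates is $T^{o(1)}$, and we leave open whether hardness persists for policies allowed $T^2$ queries.

**Conclusion.** Chaining gives a tractable description of the maximum of a GP. Under ETH, no tractable quantity describes, up to constants, the part of that maximum which sequential queries can reach. Under Gap-ETH, on the instances of Theorem 2, no polynomial-time policy has a worst-case approximation ratio of better order than a greedy cover chosen before any observation.

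## References

1. S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. CCC, 2014.
2. E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 2008.
3. P. Berman, G. Schnitger. On the complexity of approximating the independent set problem. *Inf. Comput.*, 1992.
4. S. Borst, D. Dadush, N. Olver, M. Sinha. Majorizing measures for the optimizer. ITCS, 2021.
5. N. Brukhim, A. Pacchiano, M. Dudík, R. Schapire. On the hardness of bandit learning. COLT, 2025.
6. E. Contal, C. Malherbe, N. Vayatis. Optimization for Gaussian processes via chaining. arXiv:1510.05576, 2015.
7. E. Contal, N. Vayatis. Stochastic process bandits: upper confidence bounds algorithms via generic chaining. arXiv:1602.04976, 2016.
8. I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
9. I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC, 2016.
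10. T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theor. Comput. Sci.*, 1985.
11. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.
12. S. Jiang, G. Malkomes, G. Converse, A. Shofner, B. Moseley, R. Garnett. Efficient nonmyopic active search. ICML, 2017.
13. D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.
14. C.-W. Ko, J. Lee, M. Queyranne. An exact algorithm for maximum entropy sampling. *Oper. Res.*, 1995.
15. P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. STOC, 2017.
16. P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.
17. P. Manurangsi, A. Rubinstein. Inapproximability of VC dimension and Littlestone's dimension. COLT, 2017.
18. N. Srinivas, A. Krause, S. Kakade, M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory*, 2012.
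19. S. Takeno, S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
20. M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
21. M. Wüthrich, B. Schölkopf, A. Krause. Regret bounds for Gaussian-process optimization in large domains. NeurIPS, 2021.
22. Y. Xu. Pointwise complexity for Gaussian fields: upper envelopes, algorithmic lower bounds, and separation. arXiv:2606.07931, 2026.
23. Y. Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.

## A Proofs of Proposition 1 and Theorem 1

We use three standard facts.

- *Maximal inequality.* If $K$ variables satisfy $\mathbb Ee^{uW_j}\le e^{u^2\sigma^2/2}$ for all $u$, then $\mathbb E\max_jW_j\le\sigma\sqrt{2\log K}$.
- *Sudakov's minoration.* A centered Gaussian vector with $K$ coordinates at pairwise canonical distance at least $\Delta$ has expected maximum at least $c\Delta\sqrt{\log K}$.
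- *Sudakov–Fernique inequality.* The expected maximum of a centered Gaussian vector is monotone in its canonical distances.

### A.1 The greedy cover

Let $\Delta$ be the distance from $x_T$ to the earlier queries. The queries are $\Delta$-separated and form a $\Delta$-cover of $\mathcal X$. Comparing each point with its nearest query, and then using Sudakov's minoration, gives
$$\mathbb Ef^\star\le\mathbb E\max_tf(x_t)+\Delta\sqrt{2\log N}\le C\sqrt{\frac{\log N}{\log T}}\;\mathbb E\max_tf(x_t).$$

For $t\ne t'$ we have $\mathbb E(y_t-y_{t'})^2\ge3\eta^2=\frac32\,\mathbb E(\zeta_t-\zeta_{t'})^2$. Hence $\mathbb E\max_t\zeta_t\le\sqrt{2/3}\;\mathbb E\max_ty_t$. It follows that
$$\mathbb Ef(\hat x)\ge\mathbb E\max_ty_t-\mathbb E\max_t\zeta_t\ge\tfrac16\,\mathbb E\max_ty_t\ge\tfrac16\,\mathbb E\max_tf(x_t),$$
where the last step is Jensen's inequality. ∎

### A.2 Chaining along the explained variance

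Let $\mathcal F_t$ be generated by the policy's random seed and $y_1,\dots,y_t$. Let $\mu_t$ and $k_t$ be the posterior mean and kernel given $\mathcal F_t$. Then
$$\mu_t(x)-\mu_{t-1}(x)=a_t(x)\,\xi_t,\qquad a_t(x)=\frac{k_{t-1}(x,x_t)}{\sqrt{k_{t-1}(x_t,x_t)+\eta^2}},$$
where $\xi_t$ is standard normal given $\mathcal F_{t-1}$. If the denominator vanishes, we set $a_t=0$.

The explained variance
$$A_t(x)=\sum_{t'\le t}a_{t'}(x)^2=k(x,x)-k_t(x,x)$$
is $\mathcal F_{t-1}$-measurable. Noise only increases posterior variances, so $A_T(x)\le\|P\varphi(x)\|^2$, where $P$ projects onto the span of $\varphi(x_1),\dots,\varphi(x_T)$.

We decompose $\mu_T=\sum_{i=1}^sM_i$, with
$$M_i(x)=\sum_{t\le T}a_t(x)\,\xi_t\,\mathbb 1\{\varepsilon_i^2<A_t(x)\le\varepsilon_{i-1}^2\}.$$
Fix $i$. List the points $z_1,z_2,\dots$ in the order in which $A_t$ first exceeds $\varepsilon_i^2$, breaking ties by a fixed order. The list has at most $B=B_T(\varepsilon_i)$ entries, and its state at time $t$ is $\mathcal F_{t-1}$-measurable.

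For $j\le B$, put $b_{t,j}=a_t(z_j)$ if $z_j$ is listed by time $t$ and $A_t(z_j)\le\varepsilon_{i-1}^2$. Put $b_{t,j}=0$ otherwise. These coefficients are predictable and $\sum_tb_{t,j}^2\le\varepsilon_{i-1}^2$. The exponential martingale then shows that $W_j=\sum_tb_{t,j}\xi_t$ satisfies $\mathbb Ee^{uW_j}\le e^{u^2\varepsilon_{i-1}^2/2}$.

We have $M_i(z_j)=W_j$, and $M_i$ vanishes off the list. Therefore
$$\mathbb E\max_xM_i(x)\le\mathbb E\max(0,W_1,\dots,W_B)\le\varepsilon_{i-1}\sqrt{2\log(1+B)}.$$
Since $\mathbb Ef(\hat x)=\mathbb E\mu_T(\hat x)$, summing over $i$ proves Theorem 1. ∎

## B Proof of Theorem 2

### B.1 From graphs to search spaces

Fix $\delta\in(0,1)$. Let $G$ be a graph on $[n]$, with $n$ divisible by 3, of one of two types.

- **Yes:** $G$ has an independent set of size $n/3$.
- **No:** every independent set of $G$ has size at most $(1-\delta)n/3$.

Throughout, $n$ is large in terms of $b$, $\beta$ and $\delta$. Write $L=\log n$, and let $q$ be an integer with $n/L^{b+1}\le q\le n/100$. Set
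$$\theta=\frac{\delta^2}{192},\qquad\lambda=\frac{\delta\theta^2}{1536}\cdot\frac qn,\qquad r=\lceil n^\beta L^{3b+9}\rceil,\qquad w=n^{2r},$$
$$D=n^{3r},\qquad T=2w(n/3)^r,\qquad T'=w(n/3)^re^{\lambda r},\qquad M=\lceil3^qe^{4\lambda q}\rceil .$$
Since $\lambda$ is at least a constant multiple of $L^{-b-1}$ and $\beta<1$, we have
$$\lambda q\ge nL^{-2b-3},\qquad rL=o(\lambda q),\qquad L^3=o(\lambda^2r).\tag{1}$$
Also $T'\le D\le T^{3/2}$.

Index the coordinates of $\mathbb R^D$ by the pairs $(u,l)\in[n]^r\times[w]$. For $a\in[n]^q$, let $p_a$ be the law on $[n]^r$ of $r$ entries drawn from $a$ uniformly with replacement. Call $a$ *independent* if no two of its entries are adjacent in $G$. Repeated entries are allowed.

A *trial* draws $a$ uniformly from $[n]^q$. It then draws $u_1,\dots,u_w$ independently from $p_a$, draws independent uniform signs $z_1,\dots,z_w$, and forms the rational unit vector
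$$v=\frac1{\sqrt w}\sum_{l=1}^wz_l\,e_{(u_l,l)}.$$
We perform $M$ independent trials and *keep* those whose tuple $a$ is independent. The search space $\mathcal X$ consists of the kept vectors and the $2D$ *probes* $\pm e_{(u,l)}$. By (1), we have $1+N\le1+M+2D\le e^{2q}$, and the construction takes time $e^{O(q)}$.

By Hoeffding's inequality for the signs, two distinct trials satisfy
$$\langle v,v'\rangle^2\le n/w\tag{2}$$
except with probability $2e^{-n/2}$. Since $M^2\le e^{n/25}$, inequality (2) holds for all pairs with probability $1-o(1)$.

**Lemma 1.** *If (2) holds for all pairs and $N\ge e^{\lambda q}$, then $(\mathcal X,T)$ is a $\beta$-instance and $T^+\le T'$.*

*Proof.* Inner products between distinct points are at most $\sqrt{n/w}\le1/4$. By (1), we have $nL^{-2b-3}\le\log N\le n$, so $\Lambda=(1-o(1))L^{b+3}$. Since $2rL\le\log T\le3rL$,
$$2L^{3b+10}\le\frac{\log T}{(\log N)^\beta}\le6L^{5b+13}.$$
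Both bounds lie between $\Lambda^3$ and $\Lambda^5$. Finally, $T^{1/\Lambda}\le\exp(6rL^{-b-2})\le\frac12e^{\lambda r}=T'/T$. ∎

### B.2 A large independent set gives a good design

**Lemma 2.** *In the Yes case, the following holds with probability $1-o(1)$. We have $N\ge e^{\lambda q}$, and for every $\eta\le1$ some policy with $T$ fixed queries has value at least $c_\delta\sqrt{q/n}\,\sqrt{\log N}$, where $c_\delta>0$ depends only on $\delta$.*

*Proof.* Let $I$ be an independent set of size $n/3$, and let $\mathcal Y$ be the set of vectors from trials with $a\in I^q$. All these trials are kept. Their number is binomial with mean at least $e^{4\lambda q}$. By Chebyshev's inequality and (2), with probability $1-o(1)$ the set $\mathcal Y$ has at least $e^{3\lambda q}$ elements, at pairwise Euclidean distance at least 1. They are all supported on $J=I^r\times[w]$.

Query $e_j$ and $-e_j$ for each $j\in J$. This takes $2|J|=T$ queries. Let $Z_j$ be the difference of the two observations divided by its standard deviation $\varsigma$, where $\varsigma^2=2-2e^{-2}+2\eta^2\le4$.

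On unit vectors, $k(x,x')=e^{\langle x,x'\rangle-1}$. Hence the $Z_j$ are independent standard normal variables. For $v\in\mathcal Y$, whose coordinates lie in $\{0,\pm w^{-1/2}\}$,
$$\operatorname{Cov}(f(v),Z_j)=\frac{2\sinh v_j}{e\varsigma}=\kappa v_j,\qquad\kappa=\frac{2\sqrt w\,\sinh(w^{-1/2})}{e\varsigma}\ge\frac1e .$$
Thus $\mathbb E[f(v)\mid Z]=\kappa\langle v,Z\rangle$.

Recommend the point of $\mathcal Y$ which maximizes $\langle v,Z\rangle$. By Sudakov's minoration, the value is at least $c\sqrt{\lambda q}$ for a universal $c>0$. We conclude with the definition of $\lambda$ and the bound $\log N\le2q$. ∎

### B.3 Counting independent tuples

In the Yes case, a fraction $3^{-q}$ of all tuples lie in $I^q$, and their subtuples lie in a set of size $(n/3)^r$. The next lemma shows that in the No case even a weak form of this concentration is exponentially rarer.

**Lemma 3.** *In the No case, let $h:[n]^r\to[0,1]$ satisfy $\sum_uh(u)\le(n/3)^re^{\lambda r}$. The fraction of tuples $a\in[n]^q$ which are independent and satisfy*
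$$\mathbb E_{U\sim p_a}h(U)>\frac1{8n}\tag{3}$$
*is at most $3^{-q}e^{-5\lambda q}$.*

*Proof.* We may assume that $h\ne0$. Let $Q=h/\sum_uh(u)$ and $\tau=\lambda/4$. For each prefix $\pi\in[n]^i$ with $0\le i<r$, define a law on $[n]$ by
$$\nu_\pi=(1-\tau)\,Q(\cdot\mid\pi)+\tau/n .$$
Here $Q(\cdot\mid\pi)$ is the conditional law of the next entry, taken to be uniform if $\pi$ has probability zero. There are at most $n^r$ prefixes.

*Step 1: every $a$ satisfying (3) is likely under one of the laws $\nu_\pi^{\otimes q}$.*

Let $U\sim p_a$. By (3), the event $h(U)\ge1/(16n)$ has probability greater than $1/(16n)$. On this event,
$$\sum_{i=1}^r\log\nu_{U_{<i}}(U_i)\ge r\log(1-\tau)+\log Q(U)\ge-r\log\frac n3-\frac74\lambda r .\tag{4}$$
We used $\log(1-\tau)\ge-\lambda/2$, and $\log(16n)\le\lambda r/4$, which follows from (1).

Put $\ell(\pi)=\frac1q\sum_{j=1}^q\log\nu_\pi(a_j)$. Given $U_{<i}$, the $i$-th summand in (4) has mean $\ell(U_{<i})$ and lies in $[-\log(n/\tau),0]$. By the Azuma–Hoeffding inequality, the sum exceeds $\sum_i\ell(U_{<i})+\lambda r/4$ with probability at most
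$$\exp\Big(-\frac{\lambda^2r}{8\log^2(n/\tau)}\Big)\le\frac1{16n},$$
again by (1).

Some realization of $U$ therefore satisfies (4) without this deviation. For that realization, $\sum_i\ell(U_{<i})\ge-r\log(n/3)-2\lambda r$. So one of its prefixes $\pi$ satisfies
$$\nu_\pi^{\otimes q}(a)=e^{q\,\ell(\pi)}\ge(3/n)^qe^{-2\lambda q}.\tag{5}$$

*Step 2: for any law $\nu$ on $[n]$, at most $2(n/3)^qe^{-6\lambda q}$ independent tuples satisfy $\nu^{\otimes q}(a)\ge(3/n)^qe^{-2\lambda q}$.*

Let $W=\{j:\nu(j)\ge\theta/n\}$. Suppose first that $|W|<(1-\delta/2)n/3$. By the Cauchy–Schwarz inequality and $\sqrt{3\theta}=\delta/8$,
$$\sum_j\sqrt{\nu(j)}\le\sqrt{|W|}+\sqrt{\theta n}\le(1-\delta/8)\sqrt{n/3}.$$
The number of tuples in question is then at most
$$(n/3)^{q/2}e^{\lambda q}\sum_a\sqrt{\nu^{\otimes q}(a)}\le(n/3)^qe^{\lambda q-\delta q/8}\le(n/3)^qe^{-6\lambda q}.$$

Suppose now that $|W|\ge(1-\delta/2)n/3$. The vertices left uncovered by a maximal matching in $W$ form an independent set, so this matching has at least $\delta n/12$ edges.

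Draw from $\nu$ a Poisson number of samples with mean $q/2$. The vertices of $W$ appear independently, each with probability at least $1-e^{-\theta q/(2n)}\ge\theta q/(4n)$. Thus the sample contains no edge with probability at most
$$\exp\Big(-\frac{\delta n}{12}\Big(\frac{\theta q}{4n}\Big)^2\Big)=e^{-8\lambda q}.$$
The sample size is at most $q$ with probability at least $1/2$, and the probability of containing no edge is nonincreasing in the size. Hence the independent tuples have total $\nu^{\otimes q}$-mass at most $2e^{-8\lambda q}$. Dividing by $(3/n)^qe^{-2\lambda q}$ completes Step 2.

By (5) and a sum over prefixes, the fraction in the lemma is at most $2n^r3^{-q}e^{-6\lambda q}$. By (1), this is at most $3^{-q}e^{-5\lambda q}$. ∎

### B.4 Bounding the capture numbers

The random signs let us pass from sets of coordinates to arbitrary subspaces.

**Lemma 4.** *In the No case, with probability $1-o(1)$, every orthogonal projection $P$ of $\mathbb R^D$ of rank at most $T'$ satisfies $\|Pv\|>2/\sqrt n$ for at most $D^3$ kept vectors $v$.*

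*Proof.* Fix $P$ and define $h(u)=\frac1w\sum_lP_{(u,l),(u,l)}\in[0,1]$. Then $\sum_uh(u)=\operatorname{tr}(P)/w\le T'/w$, so Lemma 3 applies to $h$.

Consider one trial and condition on $a,u_1,\dots,u_w$. We have $w\|Pv\|^2=z^\top Hz$, where $H$ is the principal submatrix of $P$ on the coordinates $(u_l,l)$. In particular $0\preceq H\preceq\mathrm{Id}$. With a standard Gaussian vector $g$,
$$\mathbb E_ze^{z^\top Hz/4}=\mathbb E_g\mathbb E_ze^{\langle H^{1/2}g,z\rangle/\sqrt2}\le\mathbb E_ge^{g^\top Hg/4}=\det(\mathrm{Id}-H/2)^{-1/2}\le e^{\operatorname{tr}(H)/2}.$$

Given $a$ only, $\operatorname{tr}H$ is a sum of independent variables in $[0,1]$ with total mean $w\,\mathbb E_{p_a}h$. Since $e^{y/2}\le1+y$ on $[0,1]$, Markov's inequality gives
$$\Pr\big[\|Pv\|^2>1/n\ \big|\ a\big]\le\exp\Big(-\frac w{4n}+w\,\mathbb E_{p_a}h\Big).$$
This is at most $e^{-w/(8n)}$ unless $a$ satisfies (3). By Lemma 3, a trial is kept and has $\|Pv\|>1/\sqrt n$ with probability at most
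$$3^{-q}e^{-5\lambda q}+e^{-w/(8n)}\le1/M .$$
The probability that at least $D^3$ trials do so is at most $\binom M{D^3}M^{-D^3}\le1/(D^3)!\le e^{-D^3}$.

The projections of rank at most $T'$ lie in the unit ball of the operator norm, in a space of dimension $D^2$. By the usual volume bound, they contain an $n^{-1/2}$-net of size at most $(1+2\sqrt n)^{D^2}=e^{o(D^3)}$. We take a union bound over this net. If $\|Pv\|>2/\sqrt n$, then the net point $P'$ nearest to $P$ has $\|P'v\|>1/\sqrt n$, and the lemma follows. ∎

**Lemma 5.** *In the No case, with probability $1-o(1)$, every policy with at most $T'$ noise-free queries has value at most $4\sqrt{\log T}$.*

*Proof.* Assume (2) and the conclusion of Lemma 4. On the unit sphere we can write
$$f=e^{-1/2}(f_0+f_1+f_2),$$
with independent centered GPs whose kernels are respectively $1$, $\langle x,x'\rangle$ and $\psi(\langle x,x'\rangle)$, where $\psi(t)=e^t-1-t$. Note that $0\le\psi(t)\le t^2$ on $[-1,1]$.

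The constant process $f_0$ contributes zero to the value. A policy for $f$ is also a randomized policy for $f_1$, with $f_0$ and $f_2$ included in its seed, and similarly for $f_2$. We may therefore apply Theorem 1 to $f_1$ and $f_2$ separately. Let $\varepsilon=2/\sqrt n$.

For $f_1$, Lemma 4 bounds the capture number at scale $\varepsilon$ by $D^3+2D$, counting the probes.

For $f_2$, let $\varphi$ be a feature map. Suppose that a projection $P$ of rank at most $T'$ has $\|P\varphi(v)\|>\varepsilon$ for $B$ kept vectors. Let $\Sigma=\sum_v\varphi(v)\varphi(v)^\top$, summed over these vectors. Its Frobenius norm equals that of their Gram matrix, so $\|\Sigma\|_F^2\le B+B^2(n/w)^2$ by (2). Therefore
$$\frac{16B^2}{n^2}\le\operatorname{tr}(P\Sigma)^2\le T'\|\Sigma\|_F^2\le DB+n^{2-r}B^2 .$$
As $r\ge4$, this gives $B\le n^2D\le D^3$. The capture number of $f_2$ is thus also at most $D^3+2D$.

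Now use the scales $1,\varepsilon,0$ in Theorem 1. Since $1+D^3+2D\le T^5$ and $\log(1+N)\le2q$, the value is at most
$$2e^{-1/2}\Big(\sqrt{10\log T}+4\sqrt{q/n}\Big)\le4\sqrt{\log T}.\qquad∎$$

### B.5 Completing the reduction

Given a formula with three literal occurrences per clause, form a graph with one vertex for each occurrence. Join two vertices if they lie in the same clause or are contradictory. The independence number is the largest number of simultaneously satisfiable clauses. Hence satisfiable formulas give Yes graphs, and formulas in which a fraction $\delta$ of the clauses must be violated give No graphs.

Suppose that a polynomial-time algorithm distinguishes (a) from (b). Given $G$, construct $(\mathcal X,T)$. Answer No if $N<e^{\lambda q}$, and otherwise follow the algorithm. By Lemmas 1, 2 and 5, this distinguishes Yes from No with bounded error, provided that
$$c_\delta\sqrt{q/n}\ge\rho_N .\tag{6}$$
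The running time is at most $e^{Kq}$, where $K$ depends only on the exponent in the running time of the algorithm.

*Under ETH.* Apply the PCP theorem to a formula with $m$ clauses. Repeating the resulting formula if necessary, we have $m\le n\le m(\log m)^b$. Take $q=\lceil n/L^{b+1}\rceil$. Then (6) holds for $\rho_N=1/\Lambda$, and $q=o(m)$. Satisfiability is decided in time $2^{o(m)}$, a contradiction.

*Under Gap-ETH.* Use the formula directly, so that $n=3m$. Take $q=\lceil\sigma n\rceil$, with a constant $0<\sigma<1/200$ so small that $e^{Kq}\le2^{cm}$. Then (6) holds for large $n$, because $N\ge e^{\lambda q}$ and $\rho_N\to0$. This is again a contradiction. ∎

## C Proofs of the corollaries

**Simulating a policy.** For a polynomial-time policy, the expectations of $f(\hat x)$, of $\max_tf(x_t)$ and of the average of the $f(x_t)$ can be estimated within 1 in polynomial time. Indeed, each of these variables is bounded in absolute value by $\max_x|f(x)|$, whose second moment is $O(\log N)$. By Chebyshev's inequality, $N$ independent runs on samples from the prior suffice.

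Finite precision causes no difficulty. The square root of the kernel matrix and the Gaussian samples can be computed to polynomially many digits in polynomial time. Each variable $f(x)+\zeta_t$ has density at most 1, and the policy reads only polynomially many digits. With enough precision, a simulated run therefore reads the same digits as an exact run except with probability $N^{-2}$.

A noise-free policy can add its own noise to the observations. Thus case (b) of Theorem 2 bounds the value of policies at every noise level.

**Proof of Corollary 1.** Apply Theorem 2 with $\rho_N=8/g_N$. In case (a) we have $\alpha V_T\ge8\sqrt{\log T}$. In case (b) we have $V_{T^+}\le4\sqrt{\log T}$. A number as in item 2 would distinguish the two cases, and so would the simulated value of a policy as in item 1. ∎

**Proof of Corollary 2.** Let $\Gamma=\sqrt{\log N}/\Lambda$. Since $\beta<1$, we have $\sqrt{\log T}=o(\Gamma)$. Also $2T\le T^+$ for large $N$.

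In case (a), make the $T$ fixed queries, which have mean zero, and then query the recommendation $T$ times. This gives
$$\mathbb E\sum_{t\le2T}f(x_t)\ge T\Gamma,\qquad\mathbb E\max_{t\le2T}f(x_t)\ge\Gamma .$$
A policy with excess cumulative regret below $T\Gamma/2$ therefore has expected average reward at least $\Gamma/4$. A policy with excess simple regret below $\Gamma/2$ has $\mathbb E\max_tf(x_t)\ge\Gamma/2$.

In case (b), a noise-free policy can simulate any given policy and recommend its best query. Hence every policy has $\mathbb E\max_{t\le2T}f(x_t)\le4\sqrt{\log T}$, and its expected average reward obeys the same bound.

If either conclusion of Corollary 2 failed for some polynomial-time policy, simulating that policy would distinguish (a) from (b), contradicting Theorem 2. ∎
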